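\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pa}{\partial}

\begin{document}
\title{\bf A Short Proof of Boundary Feedback Stabilization for the
Linearized Complex Ginzburg--Landau Equation on an Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Jia's stabilization theorem for
$u_t=au_{xx}+b(x,t)u$, $\Re a>0$, with an integral feedback at one end of
an interval and a Dirichlet or Neumann condition at the other. One
integration by parts identity and one conserved quantity replace the kernel
equations, their series solution and the backstepping transforms.
Analyticity in time is not used: we assume that $b$ and all its time
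derivatives are continuous and that $b$ and $b_t$ are bounded. Any decay
rate is obtained in $L^2$, and in $H^1$ for compatible data or away from the
initial time. The time interval may be infinite.
\end{abstract}

\section{Introduction}

We consider the linearized complex Ginzburg--Landau equation
\begin{equation}\label{plant}
u_t=au_{xx}+b(x,t)u,\qquad 0<x<1,\quad 0<t<T\le\infty,
\end{equation}
where $u,a,b$ are complex and $\Re a>0$. At the left end either $u(0,t)=0$
or $u_x(0,t)=0$. The input $p(t)=u(1,t)$ is to be given by a feedback law
\begin{equation}\label{law}
p(t)=\int_0^1u(y,t)\overline{K(y,t)}\,dy .
\end{equation}
Our standing assumption is
\begin{equation}\tag{H}\label{H}
\pa_t^jb\in C([0,1]\times(0,T))\ \text{ for all }j\ge0,\qquad
B:=\sup\,(|b|+|b_t|)<\infty .
\end{equation}

Theorems 2.1 and 3.1 of Jia \cite{jia} assert that on $(0,t_0)$, $t_0<1$,
there is a kernel, $C^2$ in space and $C^\infty$ in time, for which the
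closed loop has a unique solution of the same regularity and is
exponentially stable in $L^2$ and $H^1$. The two real kernels of that paper
are the parts of $K=k(1,\cdot,\cdot)+ik_c(1,\cdot,\cdot)$. There $b$ is $C^1$
on $[0,1]^2$ and analytic in $t$, with a majorant independent of $x$, so
\eqref{H} holds. We prove both theorems under \eqref{H} alone.

Jia's proof extends the backstepping designs of Liu \cite{liu} and of Aamo,
Smyshlyaev and Krstic \cite{ask} by means of Colton's majorants \cite{col}.
Later treatments \cite{vtc,mk,kd} cover Gevrey coefficients. These proofs
derive a partial differential equation for the kernel, solve it by a series
that loses a time derivative at each step, invert a Volterra transform and
study a target system. Chen, Zheng and Zhu \cite{czz} avoid Gevrey
conditions when the coefficient is asymptotically a function of $x$ plus a
function of $t$. A second line of work starts from observability. Global
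Carleman estimates give null controllability for complex diffusion
\cite{fu,rz}, and infinite-horizon Riccati theory turns observability into
feedback for parabolic equations \cite{pr,xxz}. A weak form of observability
already suffices, as Tr\'elat, Wang and Xu \cite{twx} showed for autonomous
systems and Xu \cite{xu} for periodic ones with bounded control operators.

Our proof belongs to the second line, but uses none of these results. The
weak inequality needs only a Gaussian weight and a comparison of
$\|Lw\|$ with $\|L^*w\|$ for the conjugated operator $L$. This device is due
to Treves \cite{tre}; see \cite{ekpv} for Gaussian weights with complex
diffusion. The kernel is then given by the classical Gramian formula for a
quadratic terminal cost \cite{kal,gl}. What we add is a way of fitting the
two together. The boundary value of the weight is used as the gain in the
Gramian. It has compact support in time, so the kernel is automatically
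smooth, the only operator to be inverted is $\ge I$, and the closed loop
reduces to an open loop.

Section \ref{sec2} treats the Dirichlet problem. After recalling the usual
energy estimates, we prove the inequality in \ref{ss1}, construct the kernel
in \ref{ss2} and deduce stability in \ref{ss3}. Section \ref{sec3} checks
that the same proof covers the Neumann problem.

\section{Dirichlet Boundary Value Problem}\label{sec2}

In this section the boundary conditions are
\begin{equation}\label{bc}
u(0,t)=0,\qquad u(1,t)=p(t).
\end{equation}
We write $\ip fh=\int_0^1f\bar h\,dx$ and $\|f\|^2=\ip ff$. A
\emph{solution} on $[s,s']$ is understood to lie in
$C([s,s'];L^2)\cap C^1((s,s');L^2)\cap C((s,s');H^2)$. A function is
\emph{smooth} if it lies in $C^\infty((s,s');C^2[0,1])$.

The first lemma is textbook linear theory (compare \cite[\S7.1]{ev}) and
involves no feedback. We recall the proof since the coefficients are
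complex.

\begin{lemma}\label{open}
Let $\mathcal I=[s,s']\subset[0,T]$ be bounded, $u_0\in L^2$ and
$p\in C^\infty(\mathcal I)$. Then \eqref{plant}, \eqref{bc} has a unique
solution with $u(s)=u_0$, and it is smooth. Put
$|p|_{\mathcal I}=\sup_{\mathcal I}|p|+\|p'\|_{L^2(\mathcal I)}$. If
$s'-s\le1$, the following hold with $C=C(a,B)$.
\begin{itemize}
\item[(a)] $\|u(t)\|+\sqrt{t-s}\,\|u(t)\|_{H^1}\le C(\|u_0\|+|p|_{\mathcal I})$.
\item[(b)] $\|u(t)\|_{H^1}\le C(\|u_0\|_{H^1}+|p|_{\mathcal I})$ if
$u_0\in H^1$, $u_0(0)=0$, $u_0(1)=p(s)$.
\item[(c)] Let $p=0$ and let $J\subset(s,s')$ be a compact interval. The map
$u_0\mapsto u$ is bounded from $L^2$ to $C^j(J;C^2[0,1])$ for each $j$. Its
norm into $H^1(J;H^2)$ is bounded in terms of $a$, $B$ and
$\operatorname{dist}(s,J)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $y=u-x^2p$ must satisfy $y_t=ay_{xx}+by+f$, where
$f=(2a+bx^2)p-x^2p'$, with homogeneous boundary conditions. Take Galerkin
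approximations in the basis $\sin n\pi x$. Testing with $y$ and $-y_{xx}$
gives
\[
\frac d{dt}\|\pa_x^my\|^2+\Re a\,\|\pa_x^{m+1}y\|^2\le C(\|y\|^2+\|f\|^2),
\qquad m=0,1 .
\]
Existence, uniqueness and (b) follow by Gronwall's lemma. So does (a), after
multiplying the case $m=1$ by $t-s$.

If a cutoff $\zeta(t)$ vanishes near $s$, then $\zeta\pa_t^jy$ solves the
same equation with zero initial value and source
$\zeta'\pa_t^jy+\zeta\pa_t^jf+\zeta\sum_{i<j}\binom ji(\pa_t^{j-i}b)\pa_t^iy$.
By induction on $j$, the same inequalities bound $\pa_t^jy$ in
$L^2_{\rm loc}((s,s');H^2)$, and the equation then bounds $\pa_t^{j+1}y$ in
$L^2_{\rm loc}((s,s');L^2)$. The steps $j=0,1$ involve only $b$ and $b_t$.
Smoothness and (c) follow from Sobolev embedding and $ay_{xx}=y_t-by-f$.
\end{proof}

Fix a time step $\tau\in(0,1]$, with $T/\tau$ an integer if $T<\infty$. We
first work on $[0,\tau]$.

\subsection{An Inequality for the Adjoint System}\label{ss1}

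For $g\in L^2$ let $v(t)=V(t)g$ be the solution of
\begin{equation}\label{adj}
v_t+\bar av_{xx}+\bar bv=0,\qquad v(0,t)=v(1,t)=0,\qquad v(\tau)=g .
\end{equation}
Lemma \ref{open} applies with time reversed. By part (a),
\begin{equation}\label{mono}
\|v(s)\|\le C\|v(t)\|\qquad(0\le s\le t\le\tau).
\end{equation}

\begin{lemma}\label{obs}
For each $\delta>0$ there is a nonnegative $r\in C_c^\infty(0,\tau)$,
depending only on $a,B,\tau,\delta$, such that for all $g\in L^2$
\begin{equation}\label{weak}
\|V(0)g\|^2\le\delta^2\Big(\|g\|^2+\int_0^\tau r(t)\,|av_x(1,t)|^2dt\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix real functions $\chi\in C_c^\infty(0,\tau)$ and
$\theta\in C^\infty[0,\tau]$ such that $\chi=1$ and $\theta=0$ on
$[\tau/3,2\tau/3]$, and $\theta=1$ wherever $\chi'\ne0$. For $\mu\ge1$ set
\[
\varphi=\tfrac12x^2-\theta(t),\qquad w=\chi e^{\mu\varphi}v,\qquad
r(t)=\chi(t)^2e^{2\mu\varphi(1,t)} .
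\]
Both $w$ and $w_t$ satisfy the homogeneous boundary conditions. On such
functions $S=\pa_x^2+\mu^2x^2$ is symmetric and $A=\mu(2x\pa_x+1)$ is
skew-symmetric. Since $(\pa_x-\mu x)^2=S-A$, equation \eqref{adj} becomes
\begin{equation}\label{conj}
w_t+Qw=\chi'e^{\mu\varphi}v-\bar bw,\qquad Q=\mu\theta'+\bar a(S-A).
\end{equation}
The formal adjoint of $Q$ is $Q^*=\mu\theta'+a(S+A)$. Expanding the squares,
\begin{equation}\label{id}
\begin{split}
&\|w_t+Qw\|^2-\|w_t-Q^*w\|^2\\
&\quad=\|Qw\|^2-\|Q^*w\|^2+2\Re\ip{w_t}{(Q+Q^*)w}\\
&\quad=-4|a|^2\Re\ip{Sw}{Aw}+\frac d{dt}\ip{(Q+Q^*)w}{w}-2\mu\theta''\|w\|^2 .
\end{split}
\end{equation}
Here the real scalar $\mu\theta'$ cancels from $\|Qw\|^2-\|Q^*w\|^2$.
Integration by parts in $x$ gives
\begin{align*}
\Re\ip{w_{xx}}{2xw_x+w}&=|w_x(1,t)|^2-2\|w_x\|^2,\\
\Re\ip{x^2w}{2xw_x+w}&=-2\|xw\|^2,\\
\|w_x\|^2+\mu^2\|xw\|^2&=\|w_x+\mu xw\|^2+\mu\|w\|^2 .
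\end{align*}
Hence $-\Re\ip{Sw}{Aw}\ge2\mu^2\|w\|^2-\mu|w_x(1,t)|^2$, and
$|w_x(1,t)|^2=r|v_x(1,t)|^2$. Integrate \eqref{id} in $t$, and use
\eqref{conj} and the fact that $\varphi<0$ where $\chi'\ne0$:
\begin{multline*}
\int_0^\tau(8|a|^2\mu^2-2\mu\theta''-2B^2)\|w\|^2dt\\
\le2\int_0^\tau(\chi')^2\|v\|^2dt+4\mu\int_0^\tau r|av_x(1,t)|^2dt .
\end{multline*}
For large $\mu$ the bracket on the left is at least $|a|^2\mu^2$. On
$[\tau/3,2\tau/3]$ we have $|w|\ge|v|$. Applying \eqref{mono} on both sides,
we obtain \eqref{weak} with $C(a,B,\tau)/\mu$ in place of $\delta^2$. It
remains to take $\mu$ large.
\end{proof}

\subsection{The Kernel and the Closed Loop}\label{ss2}

Let $r$ be as in Lemma \ref{obs}. For $0<t<\tau$ let $\beta(t)\in L^2$
represent the boundary flux of \eqref{adj}:
\[
\ip g{\beta(t)}=-\bar a\,v_x(1,t)\qquad\text{for all }g\in L^2 .
\]
Define an operator $W(t)$ on $L^2$ and the kernel $K$ by
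\begin{equation}\label{kernel}
\begin{split}
W(t)g&=g+\int_t^\tau r(s)\ip g{\beta(s)}\beta(s)\,ds,\\
K(\cdot,t)&=-r(t)\,V(t)W(t)^{-1}\beta(t).
\end{split}
\end{equation}
The inverse exists because $W=W^*\ge I$. By Lemma \ref{open}(c) and Taylor's
formula, $V(t):L^2\to C^2[0,1]$ is $C^\infty$ in operator norm on
$(0,\tau)$. Thus $\beta$, $W$ and $W^{-1}$ are $C^\infty$ there, and $K$ is
smooth. It vanishes near $t=0$ and $t=\tau$.

\begin{lemma}\label{step}
For every $u_0\in L^2$, the closed loop \eqref{plant}, \eqref{law},
\eqref{bc} has a unique solution on $[0,\tau]$ with initial value $u_0$. Its
input $p$ lies in $C_c^\infty(0,\tau)$, and
\[
\|u(\tau)\|\le\delta\|u_0\|,\qquad
|p|_{[0,\tau]}\le C(a,B,\tau,\delta)\|u_0\| .
\]
\end{lemma}

\begin{proof}
Let $u$ solve \eqref{plant}, \eqref{bc} with any input $p\in C_c(0,\tau)$.
Green's formula gives, for every $g\in L^2$,
\[
\frac d{dt}\ip{u}{Vg}=a\big[u_x\bar v-u\bar v_x\big]_{x=0}^{x=1}
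=p\,\ip{\beta}{g}.
\]
So $z=V^*u$ satisfies $z'=p\beta$. Put $q=W^{-1}z$. Then
$W'q=-r\ip q\beta\beta$ and $\ip uK=-r\ip q\beta$, whence
\begin{equation}\label{cons}
Wq'=z'-W'q=\big(p-\ip uK\big)\beta .
\end{equation}
Along a closed-loop solution $q$ is therefore constant. This forces
\begin{equation}\label{input}
p(t)=-r(t)\ip g{\beta(t)},\qquad\text{where now }\ g:=W(0)^{-1}V(0)^*u_0,
\end{equation}
and uniqueness follows from Lemma \ref{open}. Conversely, let $u$ be the
solution given by Lemma \ref{open} for the input \eqref{input}. Then $z$ and
$Wg$ have the same initial value and the same derivative $p\beta$. Hence
$q\equiv g$ and $\ip uK=p$, so $u$ solves the closed loop.

Since $V(\tau)=W(\tau)=I$, we have $u(\tau)=g$. The number $E=\ip{W(0)g}g$
is exactly the bracket in \eqref{weak}. Thus
\[
E=\ip{u_0}{V(0)g}\le\delta\|u_0\|\sqrt E,\qquad\text{so}\qquad
\|u(\tau)\|=\|g\|\le\sqrt E\le\delta\|u_0\| .
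\]
Finally $p=\bar a\,r\,v_x(1,\cdot)$, and Lemma \ref{open}(c) gives
$|p|_{[0,\tau]}\le C\|g\|$.
\end{proof}

\subsection{Exponential Stability}\label{ss3}

\begin{theorem}\label{dir}
Assume \eqref{H} and let $\lambda>0$. There is a kernel
$K\in C^\infty((0,T);C^2[0,1])$, vanishing near the times $n\tau$,
$n=0,1,\dots$, with the following property. For every initial value
$u_0\in L^2$, the closed loop \eqref{plant}, \eqref{law}, \eqref{bc} has a
unique solution. It lies in $C^\infty((0,T);C^2[0,1])$, and for
$n\tau\le T$ and $0<t<T$
\begin{align}
\|u(n\tau)\|&\le e^{-\lambda n\tau}\|u_0\|,\label{e0}\\
\|u(t)\|&\le Ce^{-\lambda t}\|u_0\|,\label{e1}\\
\|u(t)\|_{H^1}&\le C(1+t^{-1/2})e^{-\lambda t}\|u_0\|.\label{e2}
\end{align}
If $u_0\in H^1$ satisfies the closed-loop boundary conditions at $t=0$, that
is, $u_0(0)=u_0(1)=0$, then also
\begin{equation}\label{e3}
\|u(t)\|_{H^1}\le Ce^{-\lambda t}\|u_0\|_{H^1}.
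\end{equation}
The constant $C$ depends only on $a,B,\tau,\lambda$.
\end{theorem}

\begin{proof}
Take $\delta=e^{-\lambda\tau}$ and carry out the construction \eqref{kernel}
on each interval $[n\tau,(n+1)\tau]$. The pieces vanish near the endpoints,
so they form a smooth kernel. Lemma \ref{step}, applied on successive
intervals, gives uniqueness, \eqref{e0}, and a $C^\infty$ input $p$ with
\[
|p|_{[n\tau,(n+1)\tau]}\le Ce^{-\lambda n\tau}\|u_0\| .
\]
The pieces of $u$ agree with the solution given by Lemma \ref{open} for this
input, so $u$ is a smooth solution on all of $(0,T)$. Lemma \ref{open}(a) on
each interval gives \eqref{e1}, and also \eqref{e2} for $t\le\tau$. For
$t>\tau$, the same estimate on $[t-\tau,t]$ gives \eqref{e2}. Finally,
\eqref{e3} follows from Lemma \ref{open}(b) for $t\le\tau$ and from
\eqref{e2} for $t>\tau$.
\end{proof}

\begin{remark}
(1) Theorem 2.1 of \cite{jia} is the case $T=t_0$, and $t_0=1$ is now
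allowed. On a bounded time interval, \eqref{e1} with an unspecified constant
would hold even for $K=0$. The theorem does not rest on this weak reading:
$C$ is independent of $T$, the case $T=\infty$ is included, and \eqref{e0}
has constant one, with $\tau$ as small as we please.

(2) All $H^1$ data decay in $H^1$, by \eqref{e2}. A bound that is uniform
down to $t=0$ needs compatible data, here as in \cite{jia}. Indeed, if
$\|u(t)\|_{H^1}$ stays bounded as $t\to0$, then $u(t)\to u_0$ uniformly, and
$u_0$ inherits the boundary conditions.
\end{remark}

\section{Neumann Boundary Value Problem}\label{sec3}

Now let the boundary conditions be, as in Theorem 3.1 of \cite{jia},
\begin{equation}\label{nbc}
u_x(0,t)=0,\qquad u(1,t)=p(t).
\end{equation}

\begin{theorem}
Assume \eqref{H} and let $\lambda>0$. All conclusions of Theorem \ref{dir}
hold with \eqref{nbc} in place of \eqref{bc}. Estimate \eqref{e3} requires
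only $u_0\in H^1$ and $u_0(1)=0$.
\end{theorem}

\begin{proof}
In Lemma \ref{open} use the basis $\cos(n-\frac12)\pi x$ and drop the
condition $u_0(0)=0$. The function $x^2p$ satisfies \eqref{nbc} as well. In
\eqref{adj} impose $v_x(0,t)=0$ instead of $v(0,t)=0$. Since
$\varphi_x(0,t)=0$, the function $w$ inherits this condition. Every boundary
term at $x=0$ in Section \ref{sec2} either contains a factor $x$, or is the
product of a value and a first derivative of functions satisfying the left
boundary condition. These terms still vanish, so the proofs are unchanged.
\end{proof}

\section{Remarks}

Lemma \ref{obs} uses no bound on $b$ other than $\sup|b|$, because $b$ enters
only as an error term in \eqref{conj}. The time derivatives of $b$ serve
only for the regularity estimates of Lemma \ref{open}. This is why no
analyticity or Gevrey condition appears.

The kernel \eqref{kernel} is not the backstepping kernel, and we do not
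obtain an equivalence with a prescribed target system. Computing
$K(\cdot,t)$ requires the values of $b$ up to the end of the current time
step, that is, at most $\tau$ ahead. The feedback law itself uses only the
present state $u(\cdot,t)$.

\end{document}
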